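# A Single Lyapunov Function for Almost-Global Finite-Time Stability of Curvature-Constrained Vector Field Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**—The finite-time curvature-constrained vector field (FT-C2VF) of Xiao *et al.* guides a nonholonomic robot onto a circle under a control law that never saturates. Their main theorem asserts that, under explicit conditions on two exponents and the radius, the closed loop has exactly two equilibria and no nontrivial periodic orbit, that one equilibrium is unstable, and that the other is almost globally finite-time stable. This article gives a simpler, self-contained proof under the same conditions. First, we construct a Lyapunov function from the angular momentum of the robot. It decreases because the feedback is monotone, and its global extrema are the two equilibria. Second, scalar differential inequalities give finite-time arrival and confine the non-converging states to one point and at most two orbits. No linearization, index theory, Dulac function, blow-up, stable manifold, or Poincaré–Bendixson argument is needed. Finally, we show that one orbit escapes to infinity. It must be added to the exceptional set in the original result on reaching the target configuration, which we prove in this corrected form.

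**Index Terms**—Angular momentum, finite-time stability, guiding vector field, Lyapunov function, nonholonomic robot.

## I. Introduction

Wheeled vehicles and fixed-wing aircraft cannot turn arbitrarily sharply. A vector field that guides such a robot must therefore be designed together with a controller that respects the same curvature bound. Qiao *et al.* [1] did this with a saturated controller and obtained almost-global asymptotic convergence. Xiao *et al.* [2] then introduced the FT-C2VF, whose controller needs neither saturation nor the Jacobian of the field. Their main result [2, Thm. 3] is almost-global finite-time stability.

Two features make this result delicate. The first is that the controller does not cancel the rotation of the field along the actual path. The heading error, which decreases monotonically in [1], can therefore grow. The second is that the closed loop is not Lipschitz on the target circle or where the heading is parallel to the field, and it is singular at the center. The proof in [2], the only earlier one we know, uses a different tool of planar dynamics for each part of the phase portrait.

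Our approach rests on one observation. At a given radius and angular momentum, the commanded curvature is larger when the robot moves outward than when it moves inward. Any curvature between these two values defines a family of curves in the plane of radius and angular momentum, and the robot crosses these curves in one direction only.

Several ingredients are classical. Angular momentum is the standard integral for curves whose curvature depends on the distance to a point [3]. Lyapunov analysis in range and bearing is common in circumnavigation [4]. Excluding cycles by a transversal family of curves goes back to Poincaré (see [5] for related criteria), and comparing the two halves of an oscillation recalls Filippov's treatment of Liénard equations [6]. From [2] we retain the sign analysis that locates the equilibria, the idea of a power-law barrier near the target, and the terminal speed estimate. All three are proved here in the form we use.

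The contributions are as follows. Each assumes the parameter conditions of [2], stated in (5).

First, we construct a strict Lyapunov function on the whole state space (Proposition 1). It rules out periodic orbits, determines the limit sets, and decides the stability of both equilibria.

Second, we prove all four assertions of [2, Thm. 3] (Theorem 1). A single linear equation shows that at most one orbit reaches the center and at most one escapes to infinity. We also prove forward uniqueness of the closed-loop solutions.

Third, we show that the escaping orbit exists, and we prove [2, Thm. 4] with this orbit added to its exceptional set (Theorem 2).

Section II sets up the closed loop, Section III constructs the Lyapunov function, and Section IV states the convergence results. Section V compares the two proofs, and Section VI concludes. The proofs are in the appendices.

*Notations:* We write $\mathbb S^1=\mathbb R/2\pi\mathbb Z$ and $\sigma(x)=|x|^\alpha\operatorname{sgn}x$. The direction of a nonzero planar vector $\boldsymbol v$ is $\angle\boldsymbol v$, and $\boldsymbol E$ is the counterclockwise rotation by $\pi/2$. A dot denotes differentiation in the arc length $\tau$, and a prime denotes differentiation in the radial ratio $\eta$.

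*Basic concepts:* An equilibrium is *almost globally finite-time stable* if it is Lyapunov stable and the trajectory from almost every initial state equals it from some finite time on (cf. [7]). We use only basic theory of differential equations [8]: Peano's existence theorem, continuation of solutions, Gronwall's inequality with an integrable coefficient, and continuous dependence of unique solutions on initial data.

## II. Problem Formulation

### A. Robot, Vector Field, and Control Law

The configuration $\boldsymbol q=(\boldsymbol\xi,\theta)\in\mathbb R^2\times\mathbb S^1$ obeys

$$
\frac{d\boldsymbol\xi}{dt}=v\begin{bmatrix}\cos\theta\\ \sin\theta\end{bmatrix},\qquad \frac{d\theta}{dt}=\omega. \tag{1}
$$

The target circle has radius $r$ and is centered at the origin. Put $\eta=\|\boldsymbol\xi\|/r$ and $\varepsilon=1-\min\{\eta,1/\eta\}$. The FT-C2VF is $\boldsymbol\chi=2(\psi_\tau\boldsymbol E\boldsymbol\xi+\psi_\nu\boldsymbol\xi)$, where

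$$
\psi_\tau=1-\varepsilon^{1+\gamma},\qquad \psi_\nu=\operatorname{sgn}(1-\eta)\sqrt{1-\psi_\tau^2}. \tag{2}
$$

Let $\theta_e=\theta-\angle\boldsymbol\chi(\boldsymbol\xi)$ be the heading error and $\bar\kappa$ the curvature bound. The steering law of [2] is $\omega=v\kappa_c$, with

$$
\kappa_c=\kappa_\chi-k_\omega\,\sigma(\sin\theta_e),\qquad
\kappa_\chi=\frac1r\Big(\frac{\psi_\tau}{\eta}+\psi_\tau'\Big),\qquad
k_\omega=\bar\kappa-\kappa_\chi. \tag{3}
$$

The target $\boldsymbol q_d=(\boldsymbol\xi_d,\theta_d)$ satisfies $\|\boldsymbol\xi_d\|=r$ and $\theta_d=\angle\boldsymbol\chi(\boldsymbol\xi_d)$. The speed law is

$$
v=v_-+\Big(\frac1{v_+-v_-}+\frac{|\kappa_c|}{\bar\omega-v_-|\kappa_c|}\Big)^{-1}\big(1-e^{-k_v\Xi^\beta}\big), \tag{4}
$$

where $\Xi=\|\boldsymbol\xi-\boldsymbol\xi_d\|^2+\mu(1-\cos\theta_e)$, the gains $k_v,\mu,\beta$ are positive, $0\le v_-<v_+$, and $\bar\kappa v_-<\bar\omega$.

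Throughout the article we assume the hypotheses of [2, Thm. 3]:

$$
0<\gamma<1,\qquad 0<\alpha<\frac{2\gamma}{1+\gamma},\qquad r\bar\kappa\ge3+2\gamma. \tag{5}
$$

With $m=(1+\gamma)/2<1$, they give $\alpha<\gamma/m<1$. We take $r$ as the unit of length, so that $r=1$ and $\bar\kappa\ge 3+2\gamma$.

### B. Closed-Loop System in Polar Form

Let $\varphi=\theta-\angle\boldsymbol\xi$ be the heading measured from the outward radial direction. The corresponding angle of the field is $\varphi_\chi=\arccos\psi_\nu\in(0,\pi)$, so $\theta_e=\varphi-\varphi_\chi(\eta)$. As in [2], arc length $d\tau=v\,dt$ serves as time. Then (1) gives

$$
\dot\eta=\cos\varphi,\qquad \dot\varphi=\kappa_c-\frac{\sin\varphi}{\eta}, \tag{6}
$$

where $\kappa_c$ is evaluated using

$$
\sin\theta_e=\psi_\nu\sin\varphi-\psi_\tau\cos\varphi. \tag{7}
$$

The state is $\boldsymbol z=(\theta_e,\eta)\in\mathcal H=\mathbb S^1\times(0,\infty)$. Passing to $(\varphi,\eta)$ is a measure-preserving homeomorphism, and we use whichever coordinates are convenient. The right-hand side of (6) is continuous on $\mathcal H$.

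For $\eta\ne1$, subtracting $\dot\varphi_\chi=\varphi_\chi'\cos\varphi$ yields the form used in [2]:

$$
\dot\theta_e=\kappa_\chi(1-\cos\theta_e)-\kappa_\perp\sin\theta_e-k_\omega\sigma(\sin\theta_e),\qquad
\kappa_\perp=\frac{\psi_\nu}{\eta}+\psi_\nu'. \tag{8}
$$

On $\eta=1$ the coefficient $\kappa_\perp$ is infinite, and the motion is defined by (6).

## III. Design of a Global Lyapunov Function

Radial motion stops only at $\varphi=\pm\pi/2$. There $\dot\varphi$ equals

$$
\Upsilon_\pm(\eta)=\kappa_\chi\mp\frac1\eta\mp k_\omega\sigma(\psi_\nu). \tag{9}
$$

**Lemma 1.** The following statements hold.

1. We have $0<\kappa_\chi\le2+2\gamma$, so $1\le k_\omega<\bar\kappa$ and $|\kappa_c|\le\bar\kappa$. Moreover, $\kappa_\chi\to0$ as $\eta\to\infty$.
2. The function $\Upsilon_+$ has the sign of $\eta-1$. There is $\eta_s>1$ such that $\Upsilon_-$ has the sign of $\eta_s-\eta$.

*Proof:* See Appendix A-A.

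Thus (6) has exactly two equilibria: $\boldsymbol z_d$ at $(\varphi,\eta)=(\pi/2,1)$, and $\boldsymbol z_s$ at $(\varphi,\eta)=(-\pi/2,\eta_s)$.

Now consider the angular momentum $\ell=\eta\sin\varphi$. By (6),

$$
\dot\ell=\eta\,\kappa_c\,\dot\eta. \tag{10}
$$

At given $(\eta,\ell)$, only the term $\psi_\tau\cos\varphi$ in (7) distinguishes outward from inward motion. Deleting it from $\eta\kappa_c$ gives

$$
f(\eta,\ell)=\eta\big[\kappa_\chi-k_\omega\,\sigma(\psi_\nu\ell/\eta)\big],\qquad \eta>0,\ \ell\in\mathbb R. \tag{11}
$$

Since $\sigma$ is strictly increasing and $\psi_\tau>0$, every trajectory satisfies

$$
\dot\ell-f\dot\eta=\eta k_\omega\cos\varphi\,\big[\sigma(\psi_\nu\sin\varphi)-\sigma(\psi_\nu\sin\varphi-\psi_\tau\cos\varphi)\big]\ge0, \tag{12}
$$

with equality only where $\cos\varphi=0$. In the $(\eta,\ell)$ plane, the robot therefore always moves upward across the solution graphs of $L'=f(\eta,L)$. We label each graph by its height at $\eta=1$.

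**Lemma 2.** Exactly one solution $L$ of $L'=f(\eta,L)$ passes through each point $(\eta,\ell)$, and it is defined on $(0,\infty)$. The function $W(\eta,\ell):=L(1)$ is continuous, and it is strictly increasing in $\ell$. If a $C^1$ arc $(\eta(s),\ell(s))$ satisfies

$$
D:=\frac{d\ell}{ds}-f\,\frac{d\eta}{ds}\ge0,\qquad D\not\equiv0,
$$

then $W$ is strictly larger at the end of the arc than at its start.

*Proof:* See Appendix A-B.

Our Lyapunov function is

$$
V(\boldsymbol z)=1-W(\eta,\eta\sin\varphi). \tag{13}
$$

**Proposition 1.** The function $V$ is continuous on $\mathcal H$ and strictly decreases over every time interval on which a trajectory is not constant. Furthermore,

$$
0=V(\boldsymbol z_d)<V(\boldsymbol z)<V(\boldsymbol z_s)\qquad\text{for all }\boldsymbol z\notin\{\boldsymbol z_d,\boldsymbol z_s\}.
$$

*Proof:* See Appendix A-C.

## IV. Convergence Results

Because (6) is not Lipschitz, we begin with uniqueness. Let $\mathcal P=\{\boldsymbol z:\theta_e=0\}$.

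**Lemma 3.** The set $\mathcal P$ is forward invariant, and $|\eta-1|$ is nonincreasing on it. Solutions are unique in forward time on $\mathcal H$, and in both time directions within $\mathcal H\setminus\mathcal P$.

*Proof:* See Appendix B-A.

Let $\Gamma_0$ and $\Gamma_\infty$ be the sets of initial states whose maximal forward trajectories satisfy $\eta\to0$ and $\eta\to\infty$, respectively.

**Lemma 4.** Each of $\Gamma_0$ and $\Gamma_\infty$ is contained in a single orbit. In particular, both have measure zero.

*Proof:* See Appendix B-B.

**Lemma 5.** A trajectory that converges to $\boldsymbol z_d$ reaches it in finite time.

*Proof:* See Appendix B-C.

Together with Proposition 1, these lemmas give the main theorem.

**Theorem 1** (cf. [2, Thm. 3]). Under (5), the closed-loop system (6) has the following properties.

1. Its only equilibria are $\boldsymbol z_d=(0,1)$ and $\boldsymbol z_s=(\theta_{es},\eta_s)$. Here $\eta_s>1$ is the only zero of $\Upsilon_-$, and $\theta_{es}\in(\pi/2,\pi)$ is given by $\sin\theta_{es}=-\psi_\nu(\eta_s)$ and $\cos\theta_{es}=-\psi_\tau(\eta_s)$.
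2. The point $\boldsymbol z_s$ is unstable.
3. Every periodic solution is constant. In particular, there is no limit cycle.
4. The point $\boldsymbol z_d$ is almost globally finite-time stable. It is reached in finite time from every state outside the null set $\mathcal Z=\{\boldsymbol z_s\}\cup\Gamma_0\cup\Gamma_\infty$.

*Proof:* See Appendix B-D.

We now return to physical time. Let $\mathcal Q$ be the set of configurations with $\boldsymbol\xi=\boldsymbol0$ or $\boldsymbol z\in\mathcal Z$.

**Theorem 2.** Consider the robot (1) under the laws (3) and (4), with (5) and $0<\beta<1/2$.

1. The set $\mathcal Q$ has measure zero. From every configuration outside $\mathcal Q$, the robot reaches $\boldsymbol q_d$ in finite time, with speed $v_-$. If $v_->0$, it then returns to $\boldsymbol q_d$ periodically, with period at most $2\pi r/v_-$.
2. The set $\Gamma_\infty$ is nonempty. A robot starting in it never reaches $\boldsymbol q_d$.

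*Proof:* See Appendix B-E.

*Remark 1:* If $v_-=0$, both inputs vanish at $\boldsymbol q_d$, so resting there is a solution. It is not the only one, because (4) is not Lipschitz at $\boldsymbol q_d$. As in [2], the robot is understood to halt on arrival. This convention plays no role in the two theorems. ◀

## V. Method Comparison

### A. Tools Used in the Two Proofs

| Task | Proof in [2] | Present proof |
|---|---|---|
| Locating the equilibria | Signs of $\Upsilon_\pm$ | The same |
| Instability of $\boldsymbol z_s$ | Jacobian, trace, and determinant | $V$ is maximal there |
| Absence of cycles | Index theorem, invariant region, Dulac function | $V$ decreases |
| Convergence | Boundedness and Poincaré–Bendixson | $V$ decreases |
| Exceptional orbits | Blow-up and stable manifold theorem (center only) | One linear equation (center and infinity) |
| Finite time | Barrier, then Lyapunov functions for heading and radius | Barrier and invariance of $\mathcal P$ |

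### B. Two Corrections

The new argument also avoids two incorrect steps in the proof of [2, Thm. 3].

First, step 3 of that proof needs $\dot\theta_e<0$ on $\{\theta_e=\pi/2,\ \eta>1\}$, and derives this from $\psi_\nu'>0$. However, $\psi_\nu$ is decreasing, and $\kappa_\perp\to-\infty$ as $\eta\to1^+$. By (8), $\dot\theta_e\to+\infty$ along that boundary, so the region used for the Dulac criterion is not negatively invariant.

Second, step 4 asserts that no trajectory escapes to infinity, which Theorem 2 disproves. The almost-global statement survives by Lemma 4. The exceptional set in [2, Thm. 4], however, accounts only for $\boldsymbol z_s$ and trajectories with $\inf\eta=0$. It must also contain $\Gamma_\infty$.

## VI. Conclusion and Future Work

Under (5), the global behavior of the FT-C2VF closed loop follows from the monotonicity relation (12) and the signs of $\Upsilon_\pm$. Scalar estimates then give finite-time arrival from every state outside one point and at most two orbits. Two questions remain. The argument gives no explicit bound on the closed-loop settling time. It also relies on rotational symmetry, so noncircular target curves would require a substitute for the angular momentum.

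## Appendix A. Proofs for Section III

### A. Proof of Lemma 1

Since $\psi_\nu^2\ge1-\psi_\tau=\varepsilon^{2m}$, we have

$$
|\psi_\nu|\ge\varepsilon^m,\qquad \varepsilon^\gamma\le|\psi_\nu|^{\gamma/m}\le|\psi_\nu|^\alpha. \tag{14}
$$

Differentiating (2) gives

$$
\kappa_\chi-\frac1\eta=\varepsilon^\gamma h,\qquad
h=\begin{cases}2+\gamma-1/\eta,&\eta\le1,\\ -(1+\gamma/\eta)/\eta,&\eta>1.\end{cases} \tag{15}
$$

*1) Curvature bounds:* On $(0,1]$ we have $0\le\psi_\tau'\le1+\gamma$ and $0<\psi_\tau/\eta\le1+\gamma$. Hence $0<\kappa_\chi\le2+2\gamma$ there.

On $[1,\infty)$, (15) reads $\eta\kappa_\chi=1-(1+\gamma)\varepsilon^\gamma+\gamma\varepsilon^{1+\gamma}$. This expression equals $1$ at $\varepsilon=0$ and $0$ at $\varepsilon=1$. Its $\varepsilon$-derivative is $-\gamma(1+\gamma)\varepsilon^{\gamma-1}(1-\varepsilon)<0$. Thus $\kappa_\chi$ decreases from $1$ to $0$ on $[1,\infty)$.

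*2) Signs:* We have $\Upsilon_+=\varepsilon^\gamma h-k_\omega\sigma(\psi_\nu)$, which vanishes at $\eta=1$. By (14), it suffices to show $h<k_\omega$ for $\eta<1$ and $-h<k_\omega$ for $\eta>1$.

For $\eta<1$, the claim is clear if $h\le0$. If $h>0$, then $\kappa_\chi\le1/\eta+h=2+\gamma$, so $k_\omega\ge1+\gamma>h$. For $\eta>1$, we have $-h<1+\gamma<\bar\kappa-1<k_\omega$.

The function $\Upsilon_-$ is positive on $(0,1]$. On $[1,\infty)$ it equals $\kappa_\chi+1/\eta-k_\omega|\psi_\nu|^\alpha$. The first two terms decrease, while $k_\omega$ and $|\psi_\nu|$ increase. So $\Upsilon_-$ decreases strictly from $2$ to $-\bar\kappa$. ∎

### B. Proof of Lemma 2

We use the inequality

$$
|\sigma(x)-\sigma(y)|\le2|x|^{\alpha-1}|x-y|,\qquad x\ne0. \tag{16}
$$

By homogeneity and oddness it suffices to take $x=1$. Then $|1-y^\alpha|\le|1-y|$ for $y\ge0$, and $1+|y|^\alpha\le2(1+|y|)$ for $y<0$.

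The function $f$ is continuous and grows sublinearly in $\ell$. Hence through each point there is a solution $L$ on $(0,\infty)$. At a zero of $L$ we have $L'=\eta\kappa_\chi>0$, so $|L|^{\alpha-1}$ is locally integrable. By (16), any other solution $\tilde L$ satisfies, almost everywhere,

$$
|(\tilde L-L)'|\le2\bar\kappa\,|L/\eta|^{\alpha-1}|\tilde L-L|.
$$

Apply Gronwall's inequality in both directions on a compact interval $I\subset(0,\infty)$ containing $1$. It shows that distinct solutions never meet, so $W$ is well defined. It also gives

$$
W(\eta,\ell)-L(1)=\lambda(\eta,\ell)\,\big(\ell-L(\eta)\big),\qquad C^{-1}\le\lambda\le C, \tag{17}
$$

on $I\times\mathbb R$, where $C$ depends only on $L$ and $I$.

Choose $L$ through a given point $(\eta_0,\ell_0)$, with $\eta_0$ interior to $I$. Then (17) proves continuity of $W$ at that point and strict monotonicity in $\ell$.

If the point lies on the given arc, then $\ell(s)-L(\eta(s))$ vanishes there and has derivative $D$. By (17), the lower right Dini derivative of $W$ along the arc is at least $D/C$ at that point. This derivative is therefore nonnegative everywhere and positive somewhere. So $W$ is nondecreasing and nonconstant along the arc. ∎

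### C. Proof of Proposition 1

Continuity follows from Lemma 2. If $\cos\varphi\equiv0$ on a time interval, the trajectory is constant there. Otherwise, (12) and Lemma 2 show that $V$ strictly decreases over the interval.

Next, parametrize the lines $\ell=\pm\eta$ by $\eta$. On them,

$$
D=\pm1-f(\eta,\pm\eta)=-\eta\,\Upsilon_\pm(\eta),
$$

and reversing the direction of travel reverses the sign of $D$. By Lemmas 1 and 2, $W(\eta,\eta)$ has its strict global maximum at $\eta=1$, and $W(\eta,-\eta)$ has its strict global minimum at $\eta=\eta_s$. Since $W$ is strictly increasing in $\ell$,

$$
W(\eta_s,-\eta_s)\le W(\eta,-\eta)\le W(\eta,\eta\sin\varphi)\le W(\eta,\eta)\le W(1,1)=1.
$$

The middle term equals the leftmost only at $\boldsymbol z_s$, and the rightmost only at $\boldsymbol z_d$. ∎

## Appendix B. Proofs for Section IV

An arc of a trajectory on which $\cos\varphi\ne0$ is a graph over $\eta$, with $\ell'=\eta\kappa_c$ by (10). For two such graphs, put $\Delta=\ell_1-\ell_2$. At equal $\eta$ we have $\theta_{e1}-\theta_{e2}=\varphi_1-\varphi_2$, and

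$$
\Delta=\eta(\sin\varphi_1-\sin\varphi_2),\qquad
\Delta'=-\eta k_\omega\big[\sigma(\sin\theta_{e1})-\sigma(\sin\theta_{e2})\big]. \tag{18}
$$

### A. Proof of Lemma 3

*1) Solutions in $\mathcal P$:* Near a point of $\mathcal P\setminus\{\boldsymbol z_d\}$, (8) gives $\dot\theta_e=-k_\omega\sigma(\sin\theta_e)+O(\theta_e)$. Since $\alpha<1$, the quantity $\theta_e^2$ is nonincreasing there, so no solution leaves $\mathcal P$ at such a point. No solution leaves $\boldsymbol z_d$, by Proposition 1. On $\mathcal P$ the motion is $\dot\eta=\psi_\nu(\eta)$, which is directed toward $1$ and smooth for $\eta\neq1$. This proves the claims on $\mathcal P$.

*2) Solutions outside $\mathcal P$:* The system is smooth near $\boldsymbol z_s$. Take two solutions that pass through any other point of $\mathcal H\setminus\mathcal P$ at $\tau=0$, and consider small $\tau$ of one fixed sign. At $\tau=0$, either $\cos\varphi\ne0$ or $\dot\varphi\ne0$. So for $\tau\ne0$, both $\cos\varphi_i$ are nonzero and have the same sign. The solutions are thus graphs over a common $\eta$-interval, with $\Delta=0$ at one endpoint.

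The function $|\cos|$ is concave between $\varphi_1$ and $\varphi_2$, which gives $|\Delta|\ge\frac\eta2|\cos\varphi_1|\,|\varphi_1-\varphi_2|$. By (16) and (18),

$$
|\Delta'|\le4\bar\kappa\,\frac{|\sin\theta_{e1}|^{\alpha-1}}{|\cos\varphi_1|}\,|\Delta|.
$$

The $\eta$-integral of the coefficient equals $4\bar\kappa\int|\sin\theta_{e1}|^{\alpha-1}d\tau$. This is finite, because $\theta_e$ crosses $\pi$ with derivative $2\kappa_\chi>0$. For $\eta\ne1$, that derivative comes from (8). For a crossing at $\eta=1$ and $\tau=0$, we have $\varphi(0)=-\pi/2$, so $\eta-1=O(\tau^2)$ and $\varphi_\chi-\pi/2=O(|\tau|^{1+\gamma})$. Hence $\dot\theta_e(0)=\dot\varphi(0)=2$.

Gronwall's inequality now gives $\Delta\equiv0$, so the graphs coincide. Their time parametrizations coincide too, since $d\tau=d\eta/\cos\varphi$. ∎

### B. Proof of Lemma 4

At a zero of $\dot\eta$ we have $\ddot\eta=\mp\Upsilon_\pm(\eta)$. By Lemma 1, this is positive for $\eta<1$ and negative for $\eta>\eta_s$. So $\dot\eta$ vanishes at most once during a stay in either region. Every trajectory starting in $\Gamma_0\cup\Gamma_\infty$ is therefore eventually a graph over $\eta$. We claim that $\theta_e\to\pi$ along it.

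*Case 1 ($\eta\to0$):* Since $\ell\to0$ and $|\ell'|\le\bar\kappa\eta$, we have $|\sin\varphi|\le\bar\kappa\eta/2$. As $\cos\varphi<0$, it follows that $\varphi\to\pi$, while $\varphi_\chi\to0$.

*Case 2 ($\eta\to\infty$):* The trajectory exists for all time because $|\dot\eta|\le1$, and eventually $|\varphi|<\pi/2$. By (6) and (7),

$$
\dot\varphi=\bar\kappa\,\sigma(\sin\varphi)+o(1)\qquad\text{as }\eta\to\infty,\text{ uniformly in }\varphi. \tag{19}
$$

Fix $\delta>0$. If $|\varphi|\ge\delta$ at a sufficiently late time, then (19) drives $|\varphi|$ to $\pi/2$, which is impossible. So $\varphi\to0$, while $\varphi_\chi\to\pi$. This proves the claim.

Now take two trajectories in the same case. On $|x-\pi|\le\pi/3$, every difference quotient of $-\sigma(\sin x)$ is at least $\alpha/2$. The mean value theorem therefore turns (18) into

$$
\Delta'=\frac{k_\omega Q}{\cos\tilde\varphi}\,\Delta,\qquad k_\omega Q\ge\frac\alpha2, \tag{20}
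$$

where $Q$ is such a quotient and $\tilde\varphi$ lies between $\varphi_1$ and $\varphi_2$. (Where $\varphi_1=\varphi_2$, take $Q=\alpha/2$.)

In Case 1, $\cos\tilde\varphi<0$, so $|\Delta|$ does not decrease as $\eta\downarrow0$. In Case 2, $\cos\tilde\varphi>0$, so a nonzero $|\Delta|$ grows at least like $e^{\alpha\eta/2}$. Since $|\Delta|\le2\eta$, both cases force $\Delta\equiv0$.

The two trajectories thus share a point. By Lemma 3, neither meets $\mathcal P$, and so they lie on the same orbit in $\mathcal H\setminus\mathcal P$. An orbit is a $C^1$ curve in $(\varphi,\eta)$ and has measure zero. ∎

### C. Proof of Lemma 5

Suppose that $\boldsymbol z(\tau)\to\boldsymbol z_d$ but $\boldsymbol z(\tau)\ne\boldsymbol z_d$ for all $\tau$. All statements below concern sufficiently large $\tau$.

*1) The robot stays on one side of the circle:* Whenever $\eta=1$, we have $\dot\eta=-\sin\theta_e\ne0$. So $\theta_e$ has opposite signs at two consecutive crossings and vanishes between them. By Lemma 3 it is then still zero at the second crossing, a contradiction. Hence $\varsigma=\operatorname{sgn}(1-\eta)$ is eventually a nonzero constant.

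*2) A slow approach speeds up:* Define the actual and nominal approach speeds

$$
w=\varsigma\cos\varphi=-\frac{d}{d\tau}|\eta-1|,\qquad n=|\psi_\nu|>0.
$$

Both tend to zero, while $\sin\varphi$ and $\psi_\tau$ tend to $1$. By (6),

$$
\dot w=\sin\varphi\,\Big[k_\omega\sigma(\varsigma\sin\theta_e)-\varsigma\Big(\kappa_\chi-\frac{\sin\varphi}{\eta}\Big)\Big].
$$

If $w\le n/2$, then (7) gives

$$
\varsigma\sin\theta_e=n\sin\varphi-\psi_\tau w\ge\frac{n+|w|}{4}.
$$

On the other hand, (14), (15), and $\alpha<\gamma/m<1$ give

$$
\kappa_\chi-\frac{\sin\varphi}{\eta}=\varepsilon^\gamma h+\frac{1-\sin\varphi}{\eta}=O\big(n^{\gamma/m}+w^2\big)=o\big((n+|w|)^\alpha\big).
$$

Therefore $\dot w>0$ whenever $w\le n/2$.

*3) Arrival:* If $w\le n/2$ held from some time on, then $w$ would increase to its limit $0$. It would thus be negative, and $|\eta-1|$ would increase, contradicting $\eta\to1$. So $w>n/2$ at some late time.

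This inequality persists. Indeed, at $w=n/2$ the distance $|\eta-1|$ is decreasing, so $\dot w>0\ge\dot n$. By (14) and $\varepsilon\ge|\eta-1|/2$,

$$
\frac{d}{d\tau}|\eta-1|<-\frac n2\le-\frac14|\eta-1|^m.
$$

The positive quantity $|\eta-1|^{1-m}$ then decreases forever at rate at least $(1-m)/4$, which is impossible. ∎

### D. Proof of Theorem 1

Assertion 1 follows from Lemma 1 and $\theta_{es}=-\pi/2-\varphi_\chi(\eta_s)$ modulo $2\pi$. Assertion 3 follows from the strict decrease of $V$. The equilibrium $\boldsymbol z_d$ is Lyapunov stable because $V$ is continuous, is nonincreasing along trajectories, and has a strict minimum there.

Take $\boldsymbol z_0\notin\mathcal Z$. Since $|\dot\eta|\le1$, a trajectory with finite lifetime must satisfy $\eta\to0$. So the trajectory from $\boldsymbol z_0$ exists for all time. Since $\eta$ tends neither to $0$ nor to $\infty$, the trajectory has an $\omega$-limit point $\boldsymbol p\in\mathcal H$.

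By monotonicity, $V$ is constant on the $\omega$-limit set. By continuous dependence, this set contains the forward trajectory of $\boldsymbol p$. Proposition 1 then shows that $\boldsymbol p$ is an equilibrium. As $V(\boldsymbol p)\le V(\boldsymbol z_0)<V(\boldsymbol z_s)$, we get $\boldsymbol p=\boldsymbol z_d$.

Stability now gives $\boldsymbol z(\tau)\to\boldsymbol z_d$, and Lemma 5 gives arrival in finite time. The set $\mathcal Z$ is null by Lemma 4. This proves assertion 4.

Finally, every trajectory other than $\boldsymbol z_s$ reaches $\boldsymbol z_d$, or has $\eta\to0$, or has $\eta\to\infty$. Each therefore leaves a fixed small neighborhood of $\boldsymbol z_s$ permanently. This proves assertion 2. ∎

### E. Proof of Theorem 2

*1) Arrival at the target:* The set $\mathcal Q$ is null by Theorem 1 and Fubini's theorem in polar coordinates. Start outside $\mathcal Q$ with $\boldsymbol q\ne\boldsymbol q_d$, and follow the unit-speed path. By Theorem 1, after finite length it runs along the target circle with $\theta_e=0$. It therefore first meets $\boldsymbol q_d$ at some finite length $S$.

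Since $|\kappa_c|\le\bar\kappa$, (4) gives $v\ge c\min\{1,\Xi^\beta\}$ for a constant $c>0$. The function $\Xi$ is continuous and positive on $[0,S)$. Near $S$ we have $\|\boldsymbol\xi-\boldsymbol\xi_d\|\ge(S-\tau)/2$, because the path is $C^1$ with unit speed. Hence $1/v=O\big((S-\tau)^{-2\beta}\big)$, and the arrival time $\int_0^S d\tau/v$ is finite.

At arrival, $\Xi=0$ and $v=v_-$. If $v_->0$, the robot continues around the circle at a speed that depends only on its position and is at least $v_-$. This gives the stated period.

*2) The escaping orbit:* We use a shooting argument in the manner of Ważewski [9]. By (19), there is $R>1$ such that $\pm\dot\varphi>0$ at $\varphi=\pm\pi/4$ whenever $\eta\ge R$. In the strip $\{\eta\ge R,\ |\varphi|\le\pi/4\}$ we have $\dot\eta\ge1/\sqrt2$. Trajectories can therefore leave the strip only through the sides $\varphi=\pm\pi/4$, and they cross these sides transversally.

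Consider the initial states on the segment $\eta=R$, $|\varphi|\le\pi/4$. Those that first exit through the upper side, and those that first exit through the lower side, form two disjoint sets. Both are relatively open by continuous dependence, and each contains an endpoint. Since the segment is connected, some trajectory never exits, and along it $\eta\to\infty$.

Thus $\Gamma_\infty\ne\emptyset$. A trajectory in $\Gamma_\infty$ never meets the equilibrium $\boldsymbol z_d$, so the robot never reaches $\boldsymbol q_d$. ∎
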